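# Perfect Simulation of Perpetuities from Hölder Inputs, With and Without Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing methods for simulating exactly from a perpetuity rely on a known density for the discount or the payment. This work gives two methods that need no such density and see the inputs only through independent draws. The first handles $W_1+W_1W_2+\cdots$ for every bounded $W\ge 0$ that has a Hölder continuous distribution function and satisfies $\mathbb E[W^s]<1$ for some $s>0$. The second handles $\sum\lambda^nB_n$ for every $\lambda\in(0,1)$ and every bounded $B$ with a Hölder continuous distribution function. Given the constants in these assumptions, both run in bounded expected time with unit cost real arithmetic, although the bound is not explicit. The first method uses dominated coupling from the past, and no weaker modulus of continuity guarantees that coupling is possible. The second uses no coalescence, and works even for chains that no coupling can bring together.

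## 1 Introduction

The object to be simulated is a sum of randomly discounted payments.

**Definition 1.** Let $(A_i,B_i)$ be independent, identically distributed (iid) copies of $(A,B)$. The *perpetuity* with discount $A$ and payment $B$ is
$$Y=B_1+A_1B_2+A_1A_2B_3+\cdots.\tag{1}$$

Write $F_i(x)=A_ix+B_i$. Then $Y=\lim_t F_1\circ\cdots\circ F_t(0)$, and its law is stationary for the chain $X_t=F_t(X_{t-1})$. Two cases are of particular interest. When $A=B=W$,
$$Y=W_1+W_1W_2+W_1W_2W_3+\cdots,\tag{2}$$
which is a Vervaat perpetuity if $W=U^{1/\beta}$ for a uniform $U$. When $A$ is a constant $\lambda$,
$$Y=B_0+\lambda B_1+\lambda^2B_2+\cdots.\tag{3}$$

### 1.1 Inputs without densities

Devroye [7] simulated Vervaat perpetuities by acceptance/rejection. Fill and Huber [10] used dominated coupling from the past (cftp) [13, 18], and expressed the hope that their method would extend to any perpetuity. Cloud and Huber [5] used non-Markovian update functions to obtain a bound of $O(\beta\ln\beta)$ steps. Larger families were treated by Blanchet and Sigman [2], Devroye and James [8], and Dassios, Qu and Lim [6].

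Each of these methods uses a known density for one of the inputs. None covers a Cantor distributed $W$, or inputs available only as the output of another program. The aim here is to remove both restrictions.

**Definition 2.** A real random variable $V$ is *$(C,\alpha)$-Hölder* if $\mathbb P(|V-t|\le r)\le Cr^\alpha$ for all $t\in\mathbb R$ and $r>0$. A pair $(A,B)$, or its affine map, is *$(C,\alpha)$-diffuse* if $uA+vB$ is $(C,\alpha)$-Hölder whenever $u^2+v^2=1$.

The exponent may be arbitrarily small, so such laws can live on sets of arbitrarily small positive dimension.

**Definition 3.** A *black box sampler* for a class of input laws is a single algorithm that, given iid draws from any law in the class, halts with probability 1 and returns a variate with exactly the law of $Y$. It may contain finitely many constants that depend on the class. Input draws, uniform variates, real arithmetic, comparisons, floors and elementary functions each take one unit of time.

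**Theorem 1.** *Fix $K,C\ge1$, $\alpha\in(0,1]$, $s>0$ and $\rho\in(0,1)$. Each of the following classes has a black box sampler whose expected running time is bounded over the class.*

(a) *The perpetuities (2) where $W$ is $(C,\alpha)$-Hölder, $0\le W\le K$ and $\mathbb E[W^s]\le\rho$.*

(b) *The perpetuities (1) where $(A,B)$ is $(C,\alpha)$-diffuse, $|A|,|B|\le K$ and $\mathbb E[|A|^s]\le\rho$.*

**Theorem 2.** *Fix $C\ge1$, $\alpha\in(0,1]$ and $\lambda\in(0,1)$. The perpetuities (3) where $B$ is $(C,\alpha)$-Hölder and $|B|\le1$ have a black box sampler whose expected running time is bounded over the class.*

Every bounded Hölder $W\ge0$ with $\mathbb E[\ln W]<0$ belongs to one of the classes in Theorem 1(a), so $Y$ may have heavy tails. That theorem is proved with dominated cftp. The next result shows that its Hölder assumption is sharp for coupling, and that Theorem 2 goes where coupling cannot.

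Say that a chain *cannot couple* if, for Lebesgue almost every $x$, copies started at $0$ and at $x$ meet with probability zero under every coupling. No update function for such a chain, Markovian or not, can make an interval $[0,d]$ of starting states coalesce.

**Theorem 3.** (a) *Let $\omega$ be a concave increasing bijection of $[0,1]$ that is not $O(r^\alpha)$ for any $\alpha>0$. There is a $W\in[1/4,1/2]$ with $\sup_t\mathbb P(|W-t|\le r)=O(\omega(r))$ whose chain cannot couple.*

(b) *For $\lambda=1/2$ there is a Hölder $B\in[0,1]$ whose chain cannot couple.*

Theorems 1 and 2 are existence results. Some of their constants come from compactness, and they do not improve on the specialized methods for the Vervaat family.

Both samplers rest on a bounded unbiased estimator of an unknown density. A mean known to be at most $t$ in size has an unbiased estimator of size $O(t)$ and cost $O(t^{-2})$. This is too expensive to sum over frequencies. However, a product of three such means has an estimator of size $O(t^3)$ whose cost is still $O(t^{-2})$, and the recursion supplies such products.

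Several ingredients come from earlier work. The use of Bernoulli factories for stationary laws goes back to [1], and Lee, Doucet and Łatuszyński [14] combined them with the multigamma coupler of [15]. Two deep theorems, due to Bourgain [3] and Shmerkin [20], are stated where they are needed. Bourgain [4] also obtained smoothing from noise of positive dimension, in the Anderson model. Splitting (3) into a part of full dimension and a part with Fourier decay follows [19].

Section 2 builds the two samplers and shows that they are exact. Section 3 bounds their running times, and Section 4 proves Theorem 3.

## 2 The method

An affine map $F$ has slope $A_F$ and intercept $B_F$. A *$t$-fold map* is a composition of $t$ iid maps. Unless stated otherwise, constants in $O(\cdot)$ depend only on the class, so an algorithm may use them.

An *estimator* of a number is a random variable with that mean which can be generated from the draws. Its *cost* is the expected time needed to generate it. The costs of nested procedures multiply, by Wald's identity. A function has a *cheap estimator* if each of its values has an estimator whose size and cost are $O(1)$, uniformly in the arguments.

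### 2.1 Bernoulli factories

A $\kappa$-coin shows heads with probability $\kappa$. Let $c>1$, and suppose it is known that $c\kappa\le1-\epsilon$. Huber's linear factory [12] turns $\kappa$-coins into a $c\kappa$-coin using at most $9.5c/\epsilon$ flips on average, with constant work per flip. Multiplying a coin by $c\le 1$ is trivial.

**Lemma 1.** *Suppose that iid copies of $V$ can be drawn, where $|V|\le1$ and $\mathbb E[V]=\kappa$.*

(a) *If $V$ is complex and $|\kappa|\le t$ for a known $t>0$, then $\kappa$ has an estimator bounded by $3t$ that uses $O(1+t^{-2})$ copies on average.*

(b) *If $V$ is real and $\kappa\ge e+\epsilon$ for known $e,\epsilon>0$, then a $\kappa$-coin and an $(e/\kappa)$-coin can be flipped. The expected number of copies is bounded in terms of $e$ and $\epsilon$.*

*Proof.* For real $V$, one copy gives a $(1-\kappa)/2$-coin.

(a) If $t\ge1/3$, use $V$ itself. Otherwise treat the real and imaginary parts separately, so suppose $V$ is real. Multiply the coin by $2/(1+2t)$ and take the complement. This gives a $(\kappa+2t)/(1+2t)$-coin from $O(1/t)$ copies. Multiplying by $(1+2t)/(4t)$ takes $O(1/t)$ of these coins, and gives a coin with probability $(\kappa+2t)/(4t)\le3/4$. Return $2t$ on heads and $-2t$ on tails. The mean is $\kappa$.

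(b) Doubling the coin and taking the complement gives a $\kappa$-coin. Multiplying by $2/(1-e)$ and taking the complement gives a $(\kappa-e)/(1-e)$-coin. Now repeat the following round. With probability $e$, return heads. Otherwise flip the last coin, and return tails if it shows heads. A round returns heads with probability $e$ and tails with probability $\kappa-e$, so the result is an $(e/\kappa)$-coin. ∎

### 2.2 Pools of maps

Lemma 1(b) needs a positive lower bound, but the algorithm does not know where a density is positive. A list of sampled maps can certify such a place. Fix a compact interval $J$ and $h>0$.

**Definition 4.** A list $G_1,\dots,G_n$ of invertible affine maps *covers* if, for some $y_0$, every point of $J$ is at distance less than $h$ from some $G_i^{-1}(y_0)$. Its *target* is the closed interval $I$ with center $y_0$ and radius $h\min_i|A_{G_i}|$.

For fixed $n$, covering is a Boolean combination of boundedly many linear inequalities in $y_0$. So it can be decided, and a $y_0$ chosen, in bounded time.

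**Lemma 2.** *Suppose the list covers. Let $f$ be a probability density on $\mathbb R$ that vanishes off $J$, with $|f(z)-f(z')|\le1/(2|J|)$ whenever $|z-z'|\le2h$. Then $\max_i f(G_i^{-1}(y))\ge1/(2|J|)$ for every $y\in I$.*

*Proof.* Some $z\in J$ has $f(z)\ge1/|J|$. Some $G_i^{-1}(y_0)$ is within $h$ of $z$, and $G_i^{-1}(y)$ is within $h$ of $G_i^{-1}(y_0)$. ∎

**Lemma 3.** *Let $\mathcal M$ be a weakly compact set of laws on a compact set of invertible affine maps. Suppose that for each law there is an $L$ such that the support of the $L$-fold map contains a covering list. Then there are $L$ and $n\ge2$ such that, for every law in $\mathcal M$, a list of $n$ independent $L$-fold maps covers with probability greater than $1/2$.*

*Proof.* Covering is an open condition, so its probability $P_{L,n}$ is lower semicontinuous in the law. Hence the set $\mathcal O_L$ of laws with $P_{L,n}>0$ for some $n$ is open. It consists of the laws whose $L$-fold map has a covering list in its support.

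Composing that list on the left with a fixed map from the support of the law shows that $\mathcal O_L\subseteq\mathcal O_{L+1}$. By compactness, some $\mathcal O_L$ equals $\mathcal M$. Adding maps to a list preserves covering, so $P_{L,n}\uparrow1$ for this $L$ and every law. Now apply compactness to the open sets $\{P_{L,n}>1/2\}$. ∎

Such a list of $n$ independent $L$-fold maps will be called a *pool*.

### 2.3 The dominating chain

Sections 2.3 to 2.5 concern Theorem 1.

**Lemma 4.** *In Theorem 1(a), the $2$-fold map is diffuse. If a map is diffuse, so is its $b$-fold map. The new constants depend only on the old ones and on $b$.*

*Proof.* Let $u^2+v^2=1$ and $r<1/36$. For the first claim, the $2$-fold map has
$$uA+vB=W_1\big((u+v)W_2+v\big).$$
If $|u+v|<1/(6K)$, then $|v|\ge1/3$ and the second factor is at least $1/6$ in size. Otherwise that factor is below $\sqrt r$ in size with probability $O(r^{\alpha/2})$. When it is at least $\sqrt r$, the Hölder property of $W_1$ gives probability $O(r^{\alpha/2})$ to any interval of radius $r$.

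For the second claim, write the $b$-fold map as $G\circ F_b$. Then $uA+vB=A_G(uA_b+vB_b)+vB_G$ and $\mathbb P(|A_G|<\sqrt r)\le bCr^{\alpha/(2b)}$. Condition on $G$ and conclude in the same way. ∎

Replacing each map by a $b$-fold map does not change $Y$. So part (a) of Theorem 1 follows from part (b).

The coefficients of a $b$-fold map are bounded by $\Lambda=bK^b$. Put $d=\lceil\log_2(2\Lambda)\rceil$, which is $O(b)$. By Markov's inequality, the slope exceeds $1/4$ in size with probability at most $4^s\rho^b$. Fix $b$ so that this is at most $1/(16d)$. From now on one step means one $b$-fold map, and $\mu$ denotes its law.

By Lemma 4, fix $a>0$ with $\mu(|A|<a)\le1/(16d)$. Call a map *good* if $a\le|A|\le1/4$. With $p=1-1/(4d)$, the probability $\kappa$ of a good map is at least $p+1/(8d)$. Let $\nu$ be the law of a map given that it is good, and write
$$\mu=p\nu+(1-p)\nu'.$$
A draw from $\nu$ is obtained by rejection. To draw from $\nu'$, draw from $\mu$, and start over if the map is good and a $(p/\kappa)$-coin shows heads. By Lemma 1(b), both draws cost $O(1)$.

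Declare each step, independently, to be *down* with probability $p$ and *up* otherwise. Down steps use $\nu$ and up steps use $\nu'$. The dominating chain moves by $D_t=\max(D_{t-1}-1,0)$ on a down step, and by $D_t=D_{t-1}+d$ on an up step. Its drift away from $0$ is negative.

Put $R=4\Lambda$ and $J=[-R,R]$. If $|x|\le2^\ell R$ with $\ell\ge0$, then a good map gives $|F(x)|\le2^{\ell-1}R$, and any map gives $|F(x)|\le2^{\ell+d}R$. Start both chains from $0$ at a time tending to $-\infty$. The stationary versions then satisfy
$$|X_t|\le2^{D_t}R.\tag{4}$$

Balancing the flow between levels gives the stationary law of $D$:
$$\pi_0=1-\frac{(1-p)d}{p},\qquad p\,\pi_{\ell+1}=(1-p)(\pi_{\ell-d+1}+\cdots+\pi_\ell),$$
where $\pi_\ell=0$ for $\ell<0$. So $D$ can be drawn from stationarity and run backwards by Bayes' rule. Its path determines which steps are down.

The law $\nu$ lies in the set $\mathcal N$ of $(C',\alpha')$-diffuse laws with $a\le|A|\le1/4$ and $|B|\le\Lambda$, where $C'$ and $\alpha'\le1$ depend only on the class. This set is weakly compact, and all its maps send $J$ into $J$.

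### 2.4 The transition density

In this subsection the steps have a law in $\mathcal N$. Their one step transitions may be singular, but a bounded number of steps has a continuously differentiable density.

The proof uses Bourgain's theorem [3], in the uniform form that follows from [16, Theorem 1.5]. There are $q$, $\tau>0$ and $c$, depending only on $C'$ and $\alpha'$, such that iid $(C',\alpha')$-Hölder variables $A_i\in[-1,1]$ satisfy
$$|\mathbb E[\exp(i\eta A_1\cdots A_q)]|\le c|\eta|^{-\tau}.\tag{5}$$

**Lemma 5.** *There is a $k$ such that for every law in $\mathcal N$ and every $|x|\le2R$, the $k$-fold map $F$ satisfies*
$$|\mathbb E[e^{i\xi F(x)}]|=O\big((1+|\xi|)^{-4}\big).$$

*Proof.* It suffices to treat large positive $\xi$. Put $\delta=\xi^{-5}$ and $\ell=\lceil24/\alpha'\rceil$. A *block* is a map
$$\Phi=Z\circ H,\qquad H=U_1\circ V_1\circ\cdots\circ U_\ell\circ V_\ell,$$
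where $Z$ is a $q$-fold map and the $U_j,V_j$ are single steps, all independent. Let $Q_j=A_{U_1}\cdots A_{U_j}$. Let $\mathcal F$ be generated by $Z$, the $V_j$, and the *cell* $\lfloor Q_\ell/\delta\rfloor$. Put $\psi(\eta)=\mathbb E[e^{i\eta B_\Phi}\mid\mathcal F]$. The main claim is that, with $\sigma=\min(\alpha',\tau)/8$,
$$\mathbb E|\psi(\eta)|=O(\xi^{-\sigma})\qquad\text{whenever }|\eta|\ge\xi^{3/4}.\tag{6}$$

Let $(U_j')$ be a conditionally independent copy of $(U_j)$ given the cell. Build $Q_j'$ and $H'$ from it, keeping the same $V_j$. Since $B_\Phi=B_Z+A_ZB_H$ and $Z$ is independent of $(H,H')$, equation (5) gives
$$\mathbb E|\psi(\eta)|^2=\mathbb E\big[e^{i\eta A_Z(B_H-B_{H'})}\big]\le\mathbb P\big(|B_H-B_{H'}|\le\xi^{-1/2}\big)+O(\xi^{-\tau/4}).$$

Without conditioning, the chance that every $Q_j$ lies within $\xi^{-1/4}$ of a prescribed value is $O(\xi^{-\alpha'\ell/4})$. This follows by revealing the $U_j$ in order, since $|Q_{j-1}|\ge a^\ell$. Conditioning on a cell divides this bound by the probability of the cell. There are $O(1/\delta)$ cells, so
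$$\mathbb P\big(|Q_j-Q_j'|\le\xi^{-1/4}\text{ for all }j\big)=O(\xi^{5-\alpha'\ell/4})=O(\xi^{-1}).$$

Outside this event, take the first $j$ with $|Q_j-Q_j'|>\xi^{-1/4}$, and fix all the maps except $V_j$. Then $B_H-B_{H'}$ is an affine function of $(A_{V_j},B_{V_j})$. The coefficient of $B_{V_j}$ is $(Q_j-Q_j')A_{V_1}\cdots A_{V_{j-1}}$, which is at least $a^\ell\xi^{-1/4}$ in size. As $V_j$ is diffuse, the chance that $|B_H-B_{H'}|\le\xi^{-1/2}$ is $O(\xi^{-\alpha'/4})$. This proves (6).

Now compose $m=\lceil4/\sigma\rceil$ independent blocks, so that
$$F(x)=\sum_{j=1}^mA_{\Phi_1}\cdots A_{\Phi_{j-1}}B_{\Phi_j}+A_{\Phi_1}\cdots A_{\Phi_m}x.$$
Each $A_{\Phi_j}$ is within $\delta$ of an $\mathcal F_j$-measurable number $\tilde A_j$. Substituting these numbers changes the characteristic function by $O(\xi\delta)=O(\xi^{-4})$. After the substitution, the summands are independent given $\mathcal F_1,\dots,\mathcal F_m$. Therefore
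$$|\mathbb E[e^{i\xi F(x)}]|\le\mathbb E\prod_{j=1}^m|\psi_j(\xi\tilde A_1\cdots\tilde A_{j-1})|+O(\xi^{-4}).$$
The argument of $\psi_j$ depends only on earlier blocks, and it is at least $\xi^{3/4}$ in size for large $\xi$. Integrating out the blocks from last to first with (6) gives $O(\xi^{-4})$. ∎

For $x\in J$, let $f_x$ be the density of the $3k$-fold map applied to $x$. By Lemma 5 and Fourier inversion, $f_x(y)$ exists, is jointly continuous, and is $O(1)$-Lipschitz in $y$.

**Lemma 6.** *The function $f_x(y)$, for $x\in J$ and $y\in\mathbb R$, has a cheap estimator.*

*Proof.* Let $\chi$ be the convolution of the indicator of $[-3R/2,3R/2]$ with eleven uniform densities on $[-R/22,R/22]$. It equals $1$ on $J$ and vanishes off $[-2R,2R]$. Its transform $\hat\chi(t)=(2\pi)^{-1}\int\chi(z)e^{-itz}dz$ is elementary and is $O((1+|t|)^{-12})$.

For a $k$-fold map $F$, define
$$w(\xi,\eta)=\mathbb E\big[e^{i\xi B_F}\hat\chi(\eta-A_F\xi)\big]=\frac1{2\pi}\int\chi(z)e^{-i\eta z}\,\mathbb E[e^{i\xi F(z)}]\,dz.$$
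The first expression gives an estimator of size and cost $O(1)$. The second, with Lemma 5, shows that $w(\xi,\eta)=O((1+|\xi|)^{-4})$.

For $z\in J$, inversion gives $\mathbb E[e^{i\xi F(z)}]=\int w(\xi,\eta)e^{i\eta z}d\eta$. Using this twice,
$$f_x(y)=\frac1{2\pi}\int_{\mathbb R^3}e^{-i\xi_1y}\,w(\xi_1,\xi_2)\,w(\xi_2,\xi_3)\,\mathbb E[e^{i\xi_3F(x)}]\,d\xi.\tag{7}$$
Let $M=\max_j|\xi_j|$ and $c_0=a^k/2$. In each of two cases, the integrand has an estimator of size $O((1+M)^{-12})$ and cost $O((1+M)^8)$. This also shows that (7) converges absolutely.

First suppose $\min_j|\xi_j|\ge c_0^2M$. Then each of the three unknown factors is $O((1+M)^{-4})$. Apply Lemma 1(a) to each independently, and multiply the results.

Otherwise, go from the largest coordinate to the smallest through adjacent indices. This takes at most two moves. So some adjacent pair $\xi_j,\xi_{j+1}$ has its larger modulus at least $c_0M$, and its smaller modulus less than $c_0$ times the larger. Since $2c_0\le|A_F|\le1$, it is always true that $|\xi_{j+1}-A_F\xi_j|\ge c_0^2M$. The product of three independent direct estimators then has size $O((1+M)^{-12})$ and cost $O(1)$.

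Finally, draw $\xi\in\mathbb R^3$ with density proportional to $(1+|\xi|^2)^{-6}$. This is a standard normal vector divided by the square root of an independent chi-square variable with nine degrees of freedom. Estimate the integrand, divide by the density, and take the real part. The result is bounded, and its cost is of order $\int_{\mathbb R^3}(1+|\xi|)^{-4}d\xi<\infty$. ∎

### 2.5 The method with coupling

Fix $h$ so that every $f_x$ meets the condition of Lemma 2.

To check the hypothesis of Lemma 3 for $\mathcal N$, take a map $F_0$ in the support of the law, with fixed point $x_0\in J$. Choose $y_0$ with $f_{x_0}(y_0)>0$. For large $t$, continuity gives $f_{F_0^t(z)}(y_0)>0$ for all $z\in J$. The supports are compact, so for each $z\in J$ some $G$ in the support of the $(3k+t)$-fold map has $G(z)=y_0$. Letting $z$ run through a finite net gives a covering list. Take $L$ and $n$ from Lemma 3.

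A run of $L+3k$ down steps from $x\in J$ can be carried out by drawing a pool, applying a $3k$-fold map to $x$, and then applying a uniformly chosen member of the pool. Given the pool, the result has density
$$g_x(y)=\frac1n\sum_{i=1}^n\frac{f_x(G_i^{-1}(y))}{|A_{G_i}|}.$$
This has a cheap estimator, by Lemma 6. Put $e=1/(4n|J|)$, and let $I$ be empty if the pool does not cover. Lemma 2 gives $g_x\ge2e$ on $I$ for every $x\in J$.

The following update therefore has the correct transition law. Draw the pool, and decide to *merge* with probability $e|I|\le1/2$. Neither choice involves $x$.

- If the run merges, its new state is uniform on $I$.
- Otherwise, propose $y$ from $g_x$ as above. Reject it if $y\in I$ and an $(e/g_x(y))$-coin shows heads. Repeat with the same pool until a proposal is accepted.

The coin comes from Lemma 1(b). An accepted proposal has density proportional to $g_x-e\mathbf 1_I$, so the two branches together have density $g_x$.

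The sampler for Theorem 1 is as follows.

1. Draw $D_0$ from its stationary law.
2. Extend $D$ backwards one step at a time. Whenever the last $L+3k$ steps generated all go from $0$ to $0$, and none already belongs to a stretch, call them a *stretch*. Draw and store its pool and its merge decision.
3. Stop at the first stretch that merges. Set the state at its later end to a uniform draw from its target.
4. Move forward to time $0$. Cross each other stretch by the rejection rule, using its stored pool. At each remaining step apply a fresh map, from $\nu$ if the step is down and from $\nu'$ if it is up.
5. Return the state at time $0$.

**Lemma 7.** *This procedure halts with probability 1, and its output has the law of $Y$.*

*Proof.* The chain $D$ is positive recurrent, so there are infinitely many stretches. Each merges independently with probability at least $eha^L$. Hence the procedure halts.

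Condition on the whole path of $D$. Then $X$ is a time inhomogeneous Markov chain, and by (4) it lies in $J$ at the start of each stretch. Start at the earlier end of the $j$th stretch with a state having the conditional law of $X$, and run forward using the updates above. The state at time $0$ then has the conditional law of $X_0$. It agrees with the output whenever one of the first $j$ stretches merges. Letting $j\to\infty$ gives the result. ∎

### 2.6 The density for a constant discount

Now turn to Theorem 2, and put $J=[-1/(1-\lambda),1/(1-\lambda)]$. By Theorem 3(b), no analogue of Lemma 5 is available. The density of $Y$ itself will be estimated instead.

Let $u$ be the characteristic function of $B$. Fix $k\ge5$ with $\gamma=\lambda^k\le1/10$, and put
$$\psi_m(\xi)=\prod_{n<m}u(\gamma^n\xi),\qquad\psi=\lim_m\psi_m.$$
The characteristic function of $Y$ is $\varphi(\xi)=\prod_{l=0}^{k-1}\psi(\lambda^l\xi)$. The first lemma is a version of the Erdős–Kahane argument (see [17]).

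**Lemma 8.** *There is a $\theta\in(0,1)$, depending only on the class, with $\psi(\xi)=O(|\xi|^{-\theta})$.*

*Proof.* Let $B'$ be an independent copy of $B$, and let $N=\lfloor\log_{1/\gamma}|\xi|\rfloor$. For $0\le n\le N$ put $x_n=\gamma^n\xi(B-B')/(2\pi)$, and let $z_n$ be the nearest integer. Call $n$ *large* if $|x_n-z_n|\ge\gamma/4$.

There are $O(1)$ possible values of $z_N$. Given $z_{n+1}$, there are at most $2/\gamma$ possible values of $z_n$. If neither $n$ nor $n+1$ is large there is only one, because then $|z_n-z_{n+1}/\gamma|<1/2$.

So when at most $\epsilon N$ indices are large, the number of possible values of $z_0$ is
$$O\Big((2/\gamma)^{2\epsilon N}\sum_{j\le\epsilon N}\tbinom{N+1}{j}\Big).$$
This is $O(|\xi|^{\alpha/2})$ for a small fixed $\epsilon$. Each value confines $B-B'$ to an interval of length $2\pi/|\xi|$, which has probability $O(|\xi|^{-\alpha})$. Hence for large $|\xi|$, more than $\epsilon N$ indices are large with probability at least $1/2$. It follows that
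$$\sum_{n\le N}\big(1-|u(\gamma^n\xi)|^2\big)=\mathbb E\sum_{n\le N}(1-\cos2\pi x_n)\ge\frac{\epsilon N}2\Big(1-\cos\frac{\pi\gamma}2\Big).$$
Now use $|u|\le\exp(-(1-|u|^2)/2)$. ∎

The exponent $\theta$ may be tiny. The next lemma compensates by showing that few frequencies matter. Write $Q_X(r)=\sup_y\mathbb P(|X-y|\le r)$. Two facts are needed.

First, suppose $X$ has a nonnegative characteristic function $v$. Then for an absolute constant $c$ and every interval $E$ of length $1/r$,
$$Q_X(r)\le cr\int_{-1/r}^{1/r}v,\qquad r\int_Ev\le c\,Q_X(r).\tag{8}$$
The first bound is Esseen's inequality [9]. The second follows by integrating $v$ against a translated Fejér kernel.

The second fact is a consequence of Shmerkin's theorem [20, Theorem 6.2]. Let $\Delta_n$ be iid with finite support and with all atoms at most $\gamma$. Suppose that for some $M$ and all large $m$, distinct words of length $m$ in the support give values of $\sum_{n<m}\gamma^n\Delta_n$ at least $\gamma^{Mm}$ apart. Then $X=\sum\gamma^n\Delta_n$ has $L^q$ dimension $1$ for all $q>1$. In particular, for each $\epsilon>0$, $Q_X(r)/r^{1-\epsilon}$ is bounded on $(0,1]$.

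**Lemma 9.** *For each $\epsilon\in(0,1)$ there are arbitrarily large $m$ such that, with $r=\gamma^m$, every law in the class and every interval $E$ of length $1/r$ satisfy $\int_E|\psi_m|^2\le cr^{-\epsilon}$. Here $c$ is the constant in (8).*

*Proof.* First fix the law. Put $\epsilon'=\epsilon/3$, and choose $N\ge2/\gamma$ with $8/(\gamma\sqrt N)\le\epsilon'\ln(1/\gamma)$. Draw $b=(b_1,\dots,b_N)$ iid from the law of $B$. Let $\Delta$ be $0$ with probability $\gamma/2$, and otherwise $b_j-b_l$ for independent uniform indices $j,l$. Its atoms are at most $\gamma$, and its characteristic function is
$$v_b(t)=\frac\gamma2+\Big(1-\frac\gamma2\Big)\Big|\frac1N\sum_je^{itb_j}\Big|^2.$$

The values of two distinct words differ by $\sum_jb_j\sum_{n<m}c_{n,j}\gamma^n$, with integers $|c_{n,j}|\le2$ that are not all zero. Since $\gamma\le1/10$, some inner sum is at least $\gamma^m$ in size. So the difference is below $\gamma^{Mm}$ with probability at most $C\gamma^{\alpha(M-1)m}$. There are at most $5^{Nm}$ arrays $(c_{n,j})$. For large $M$, the Borel–Cantelli lemma gives the separation condition for almost every $b$.

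The tail of $\sum\gamma^n\Delta_n$ after $m$ terms is at most $3\gamma^m$. So Shmerkin's theorem and (8) give an almost surely finite $C_b$ with
$$\int_{|\xi|\le\gamma^{-m}}\prod_{n<m}v_b(\gamma^n\xi)\,d\xi\le C_b\gamma^{-\epsilon'm}\qquad\text{for all }m.$$

Choose $C_*$ so that $\mathcal E=\{C_b\le C_*\}$ has probability at least $1/2$. Put $v=\gamma/2+(1-\gamma/2)|u|^2$, which is at least $|u|^2$. For every $t$,
$$\mathbb E\big[|v_b(t)-v(t)|\;\big|\;\mathcal E\big]\le4/\sqrt N.$$
Both functions are at least $\gamma/2$, so $\mathbb E[\ln v_b(t)\mid\mathcal E]\ge\ln v(t)-\epsilon'\ln(1/\gamma)$. By Jensen's inequality,
$$|\psi_m(\xi)|^2\le\gamma^{-\epsilon'm}\,\mathbb E\Big[\prod_{n<m}v_b(\gamma^n\xi)\;\Big|\;\mathcal E\Big].$$

Let $S_m=\sum_{n<m}\gamma^n(B_n-B_n')$, which has characteristic function $|\psi_m|^2$, and let $q_m=4Q_{S_m}(\gamma^m)$. Integrating the last display and using (8) gives $q_m\le4cC_*\gamma^{(1-2\epsilon')m}$. Thus each law has an $m$ with
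$$q_m<\gamma^{(1-\epsilon)m}.\tag{9}$$

It remains to make $m$ uniform. If $S_{m+m'}$ is within $\gamma^{m+m'}$ of $y$, then $S_m$ is within $4\gamma^m$ of $y$. Conditioning on $S_m$ gives $q_{m+m'}\le q_mq_{m'}$, so (9) passes to multiples of $m$. Also $q_m$ is upper semicontinuous in the law, so (9) holds on a neighborhood of the given law. The class is weakly compact. Take a finite subcover and a large common multiple of its values of $m$, and apply (8) once more. ∎

**Lemma 10.** *The variable $Y$ has a density $f$ with $|f(y)-f(y')|=O(|y-y'|^\theta)$, and $f$ has a cheap estimator.*

*Proof.* Take $\epsilon=\theta/4$, with $m$ and $r$ as in Lemma 9. Until $m$ is fixed below, constants do not depend on it. Put $U(\xi)=\psi_m(\xi)\psi_m(\lambda\xi)$, so that
$$\psi(\xi)\psi(\lambda\xi)=\prod_{l\ge0}U(r^l\xi).$$
Here $U$ is the characteristic function of a finite sum $T$ with $|T|\le3$.

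*An envelope for $U$.* By Lemma 9 and the Cauchy–Schwarz inequality, $\int_E|U|=O(r^{-\epsilon})$ on every interval of length $1/r$. Since $|T|\le3$, the function $U$ equals its convolution with a fixed Schwartz function. Hence
$$\sup_{[t,t+1]}|U|=O\Big(\int|U(t+z)|(1+|z|)^{-2}dz\Big).$$
So these suprema sum to $O(r^{-\epsilon})$ over any *window*, meaning a set of at most $1/r+2$ consecutive integers $t$.

Let $\hat U$ be the empirical characteristic function of $\lceil r^{-4}\rceil$ copies of $T$. For an integer $t$, put
$$H(t)=r+\mathbb E\big[\max|\hat U|\big],$$
where the maximum is over a grid in $[t,t+1]$ with $O(1/r)$ points and mesh at most $r/3$. Jensen's inequality and the fact that $U$ is $3$-Lipschitz give the lower bound below. The variance of $\hat U$ gives the upper bound:
$$\max\Big(r,\sup_{[t,t+1]}|U|\Big)\le H(t)\le\sup_{[t,t+1]}|U|+O(r).$$
So there is a $Z=O(r^{-\epsilon})$ such that $\sum H(t)\le Z/2$ over every window. Now fix $m$ so large that $3Z\le r^{-\theta/2}$.

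*Three subroutines.* An $H(t)/2$-coin can be flipped directly from the definition of $H$. The following operations are needed.

(i) *Select each $t$ in a window with probability $H(t)/Z$, and otherwise abort.* Flip the coin at a uniform point of the window, and use the linear factory to turn this into a $(\sum H(t)/Z)$-coin. On heads, draw $t$ in proportion to $H(t)$ by rejection. The cost is $O(1)$.

(ii) *Estimate $U(\eta)/H(t)$ for $\eta\in[t,t+1]$.* Multiply $e^{i\eta T}$ by the indicator of heads for an independent $r/(2H(t))$-coin from Lemma 1(b). The mean is at most $r/2$ in size. Apply Lemma 1(a) and multiply by $2/r$. The result is bounded by $3$ and costs $O(1)$.

(iii) *Estimate the characteristic function at $\xi$ of a given subseries of (3).* This is done by randomized telescoping, as in [11]. Let $\Sigma_l$ be the sum of its terms of index below $l$. Take the least $l\ge0$ with $|\xi|\lambda^l\le1$, and draw $N$ with $\mathbb P(N=j)=(1-\lambda)\lambda^j$ for $j\ge0$. Return
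$$e^{i\xi\Sigma_l}+\frac{e^{i\xi\Sigma_{l+N+1}}-e^{i\xi\Sigma_{l+N}}}{(1-\lambda)\lambda^N}.$$
This has size $O(1)$ and cost $O(\ln(2+|\xi|))$.

*One band of frequencies.* Put $E_0=[0,1)$ and $E_j=[r^{1-j},r^{-j})$ for $j\ge1$. The goal is to estimate $\int_{E_j}e^{-i\xi y}\varphi(\xi)\,d\xi$.

Set $t_j=0$. For $l=j-1,\dots,0$, use (i) to select $t_l$ among the integers in $(t_{l+1}/r-1,(t_{l+1}+1)/r)$. Draw $\xi$ uniformly from $[t_0,t_0+1)$. Abort unless $\xi\in E_j$ and $t_l=\lfloor r^l\xi\rfloor$ for all $l\le j$. An abort returns $0$. A surviving $\xi$ has the subprobability density
$$\prod_{l<j}\frac{H(\lfloor r^l\xi\rfloor)}Z,\qquad\xi\in E_j.\tag{10}$$

Now factor
$$\varphi(\xi)=\Big(\prod_{l<j}U(r^l\xi)\Big)\,\psi(\lambda^2\xi)\,\psi(\lambda^3\xi)\,\psi(\lambda^4\xi)\,\varphi_*(\xi),$$
where $\varphi_*$ is the characteristic function of the remaining subseries. Using independent draws, estimate each $U(r^l\xi)/H(t_l)$ by (ii), and $\varphi_*$ by (iii). By Lemma 8, each of the three $\psi$ factors is $O(r^{\theta j})$. Estimate each by (iii) followed by Lemma 1(a). Return the product of all these estimates, times $Z^je^{-i\xi y}$.

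By (10), the mean is the required integral. The size is $O((3Z)^jr^{3\theta j})=O(r^{5\theta j/2})$, and the cost is $O((j+1)r^{-2\theta j})$.

*All frequencies.* Since (10) integrates to at most $1$, the same bounds give $\int_{E_j}|\varphi|=O(r^{5\theta j/2})$. Thus $\int(1+|\xi|)^\theta|\varphi|=O(1)$, which proves the existence and the stated continuity of
$$f(y)=\frac1\pi\operatorname{Re}\sum_{j\ge0}\int_{E_j}e^{-i\xi y}\varphi(\xi)\,d\xi.$$
Draw $j$ with probability proportional to $r^{5\theta j/2}$, estimate the $j$th term, and divide by that probability. The result is bounded, and its cost is of order $\sum_j(j+1)r^{\theta j/2}<\infty$. ∎

### 2.7 The method without coupling

Fix $h$ so that $f$ meets the condition of Lemma 2.

Here an $L$-fold map has $G^{-1}(y)=\lambda^{-L}y-\sum_{l=1}^L\lambda^{-l}b_l$, with each $b_l$ in the support of $B$. That support is compact and infinite, so it has arbitrarily small positive differences. Hence for infinitely many $l$, switching $b_l$ between two points of the support raises the sum by an amount in $[\lambda h,h]$. Take $\lceil|J|/(\lambda h)\rceil$ such indices, let $L$ be the largest, and switch them one at a time. The resulting maps cover. So Lemma 3 applies, and gives $L$ and $n$ for the whole class.

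Suppose a pool covers, with target $I$. All its slopes equal $\lambda^L$, so each $x\in J$ is sent into $I$ by at least one $G_i$. Define
$$w_i(x)=\frac{\mathbf 1(G_i(x)\in I)}{\#\{l:G_l(x)\in I\}}\qquad(x\in J),$$
and put $w_i=0$ off $J$. For $x\in J$, the uniform choice of an index splits as
$$\frac1n=\frac1n\,w_i(x)+\Big(1-\frac1n\Big)\frac{1-w_i(x)}{n-1}.\tag{11}$$
This is a mixture of two distributions on the indices, with weights that do not depend on $x$.

If $X$ has density $f$ and $i$ is drawn from $w(X)$, then $G_i(X)$ has density
$$g(y)=\lambda^{-L}\sum_iw_i(G_i^{-1}(y))\,f(G_i^{-1}(y)).$$
This density vanishes off $I$. By Lemma 2 it is at least $1/(2n|J|)$ on all of $I$, and by Lemma 10 it has a cheap estimator. So Lemma 1(b) gives a coin with probability a fixed multiple of $g(y)$, and $g$ can be sampled by rejection from the uniform law on $I$ at cost $O(1)$.

No trajectories meet in this branch, and $G_i(X)$ still depends on $X$. The gain is that its law can be sampled without first producing $X$.

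The sampler for Theorem 2 is as follows.

1. Draw a pool.
2. If it does not cover, call the sampler recursively to get $X$. Return $G_i(X)$ for a uniform index $i$.
3. If it covers, then with probability $1/n$ return a draw from $g$.
4. Otherwise call the sampler recursively to get $X$. Draw $i$ with probability $(1-w_i(X))/(n-1)$, and return $G_i(X)$.

**Lemma 11.** *This procedure halts with probability 1, and its output has the law of $Y$.*

*Proof.* Each call makes at most one recursive call, and with probability at least $1/(2n)$ it makes none. So the procedure halts.

Let $\zeta$ be the subprobability law returned at line 3, averaged over the pool. Let $P$ be the averaged kernel on $J$ applied at lines 2 and 4. Its total mass is at most $1-1/(2n)$. The law $\sigma$ of the output satisfies $\sigma=\zeta+\sigma P$. By (11) and stationarity under the $L$-fold map, the law of $Y$ satisfies the same equation. Since $P$ contracts total variation, the two laws are equal. ∎

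## 3 The run time

It remains to bound how often the subroutines are used.

**Lemma 12.** *The sampler of Section 2.5 has expected running time $O(1)$.*

*Proof.* The chain $D$ is a reflected walk with bounded steps and negative drift. So $D_0$ and the return time to $0$ have exponential tails. The reversed chain has the same return time law. It therefore reaches $0$ from stationarity in finite expected time.

From a visit to $0$, run the reversed chain until it either completes a stretch or leaves $0$ and returns. Such a trial has expected length $O(1)$. The reversed chain stays at $0$ with probability $p$, so a trial produces a merging stretch with probability at least $p^{L+3k}eha^L$. By Wald's identity, the number $T$ of backward steps has $\mathbb E[T]=O(1)$.

The reversed chain rises by at most one level per step. Hence computing the required values of $\pi_\ell$ takes time $O(1+D_0+T)$.

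Given the backward pass, each single forward step costs $O(1)$. In a stretch that does not merge, each proposal is accepted with probability at least $1/2$, and costs $O(1)$ by Lemmas 1(b) and 6. These bounds are uniform in the state and the pool. So the forward pass has conditional expected time $O(T)$. ∎

**Lemma 13.** *The sampler of Section 2.7 has expected running time $O(1)$.*

*Proof.* The number of calls is geometric with mean at most $2n$. Drawing and testing a pool, and applying one of its maps, take bounded time. The single draw from $g$ costs $O(1)$, uniformly in the pool. ∎

Lemmas 4, 7 and 12 prove Theorem 1. Lemmas 11 and 13 prove Theorem 2.

## 4 The limits of coupling

Let $\epsilon_1,\epsilon_2,\dots$ be independent fair bits.

*Proof of Theorem 3(a).* Put $m(n)=\lceil\log_2(1/\omega(2^{-n}))\rceil$. Concavity gives $m(n)-m(n-1)\in\{0,1\}$. Since $\omega$ is not $O(r^\alpha)$ for any $\alpha>0$, $\liminf m(n)/n=0$. Let
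$$W=\frac14\Big(1+\sum_{n:\,m(n)>m(n-1)}\epsilon_n2^{-n}\Big).$$
An interval of length $2^{-n}$ has probability $O(2^{-m(n)})=O(\omega(2^{-n}))$. The support $E$ of $W$ is covered by $2^{m(n)}$ intervals of length $2^{-n}$.

Suppose copies started at $0$ and at $x$ meet at time $t$. Then $x$ is a fixed Lipschitz function of the $2t$ discounts used, all of which lie in $E$. For fixed $t$, the set of such $x$ has Lebesgue measure $O(2^{2tm(n)-n})$ for every $n$, and so is null. Take the union over $t$. ∎

*Proof of Theorem 3(b).* Let $S$ be the set of positive integers that lie in none of the intervals $(j^2,j^2+j]$, and put $B=\sum_{n\in S}\epsilon_n2^{-n}$. Since $S$ has density $1/2$, $B$ is Hölder with exponent $1/3$. Also, $2^{j^2}B$ is always within $2^{-j}$ of an integer.

Suppose copies started at $0$ and at $x$ meet at time $t$. Then $x=\sum_{l=1}^t2^l(B_l-B_l')$, so the distance from $2^{j^2}x$ to the integers tends to $0$. For each $j$, that distance is at most $\delta$ on only a fraction $2\delta$ of any unit interval. Hence the set of such $x$ is null. ∎
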